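# The Cost of Linear Exact Repair in Distributed Storage Systems with Link-Dependent Download Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed storage system replaces a failed node by a newcomer that downloads data from the survivors, at a price that may differ from link to link. If the newcomer only has to keep the file recoverable (functional repair), the tradeoff between storage and download cost is given by a min-cut. This paper asks how much more it costs to restore the lost data exactly, when the prices are arbitrary and the helpers of each node are fixed in advance.

For linear codes the worst case is governed by the asymmetry $\kappa$ of the prices, the largest factor by which reversing a cycle of links raises its price. On $n$ nodes, every functional-repair scheme can be replaced by a linear exact-repair code whose storage and cost are larger by a factor of at most $\min\{1+\kappa,\ O(\log n\log\log n)\}$. Both terms are nearly best possible when data collectors read a constant fraction of the nodes, even with only two price levels. There are systems in which every linear exact-repair code, over every finite field, pays $\Omega(\kappa)$ times the cost of functional repair. For each prime $p$, there are explicit systems in which every such code of characteristic $p$ pays $\Omega(\log n/\log\log n)$ times that cost. The lower bounds allow unlimited storage and sub-packetization. They do not cover nonlinear codes.

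## I. Introduction

A file that is spread over unreliable nodes survives only if lost nodes are rebuilt. Each repair moves data across the network, and this traffic is a running expense of the system.

Dimakis et al. [1] found the optimal tradeoff between storage and repair traffic when all links are alike. Akhlaghi, Kiani and Ghanavati [2] took the price of the traffic into account. They considered cheap and expensive helpers and showed when it pays to download more from the cheap ones. Later work treated prices that depend on both ends of a link [3], and the capacity of systems with unequal nodes [4]. These tradeoffs concern *functional* repair, in which a newcomer may store something different from what was lost.

Deployed systems usually require *exact* repair. When all links are alike, exact repair is strictly weaker [5]. Its tradeoff has recently been determined for linear codes [6], and for all codes when newcomers and data collectors contact equally many nodes [7]. The loss in that setting is bounded, since the codes of [8] already store at least half of what the min-cut allows. With unequal prices much less is known. There are exact codes with unequal downloads at minimum storage [9], and repetition-based codes optimized for a given price matrix [10]. The authors of [4] remark that it is unclear how to extend their flow graph results to exact repair.

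The closest earlier result concerns storage on a directed graph [11], [12]. There each node stores one unit and is repaired from its in-neighbours, downloads are not counted, and the file is read from all nodes. The file size is at most the size $\tau$ of a smallest set of nodes meeting every cycle. Repeating symbols along cycles achieves $\tau/O(\log n\log\log n)$ [11], [13], [14]. To our knowledge, it was not known whether vector linear codes must ever lose more than a constant factor against $\tau$. The large gaps known for index coding [15], [16] are measured against $n-\tau$ and do not answer this question. The recent gap between cuts and coding for multiple unicasts [17] concerns independent sources, whereas the contents of storage nodes are dependent.

The present study determines the worst-case extra cost of linear exact repair, up to a factor $O((\log\log n)^2)$, when the helpers of each node are fixed in advance and data collectors read a constant fraction of the nodes. If prices depend only on the helper, as in [2], or are the same in both directions, exact repair costs at most twice as much as functional repair. For general prices the ratio can grow in proportion to their asymmetry and, in any given characteristic, become nearly logarithmic in $n$. In our main example, functional repair attains asymptotically the whole tradeoff curve of [1] on the cheap links alone, while linear exact repair gains at most a constant factor from the discount on those links. The same argument answers the question about $\tau$ for linear codes of any fixed characteristic.

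Section II recalls the two kinds of repair. Section III states the problem, the main theorem and the two tools behind it. Sections IV and V treat bounded and arbitrary asymmetry. Section VI gives numerical examples and Section VII concludes. The proofs are in the Appendix.

## II. Background

### A. Distributed Storage Systems and Functional Repair

Let $V$ be a set of $n$ nodes, any $k$ of which must determine the file. A *link* is an ordered pair of distinct nodes. An *allocation* $(\alpha,\beta)$ consists of nonnegative rational numbers. Node $v$ stores $\alpha_v$ units, and whenever $v$ fails, its replacement downloads $\beta_{uv}$ units from node $u$. We put $\beta_{vv}=0$. Thus the designer chooses the helpers of each node once.

The min-cut of the information flow graph of such a system is

$$\Phi_k(\alpha,\beta)=\min_{v_1,\dots,v_k}\ \sum_{j=1}^{k}\min\Big\{\alpha_{v_j},\sum_{u\notin\{v_1,\dots,v_j\}}\beta_{uv_j}\Big\},\tag{1}$$

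where the minimum is over sequences of distinct nodes.

**Lemma 1.** *The largest file that functional repair can maintain has size $\Phi_k(\alpha,\beta)$. Linear codes over any sufficiently large finite field attain it, for an unlimited number of repairs.*

This is essentially known. The formula is that of [4, Theorem 8] with link-dependent downloads, and the unlimited horizon follows Wu [18]. A short proof is included in the Appendix.

### B. Exact-Repair Codes

A *linear exact-repair code* over a finite field $F$, with allocation $(\alpha,\beta)$ and file size $M$, may split each unit into any number $\ell$ of symbols. The file is a vector in $F^{\ell M}$. Node $v$ stores a vector $W_v$ of at most $\ell\alpha_v$ linear functions of the file, and any $k$ of these vectors determine the file. Exact repair means that

$$W_v=\sum_{u\ne v}A_{vu}W_u,\qquad \operatorname{rank}A_{vu}\le \ell\beta_{uv},\tag{2}$$

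for some fixed matrices $A_{vu}$.

## III. Problem Formulation and the Proposed Method

Sending one unit over the link $(u,v)$ has price $c_{uv}>0$. A *system* consists of $V$, $k$ and the prices. The average cost of a repair is

$$C_T(\beta)=\frac1n\sum_{u\neq v}c_{uv}\beta_{uv}.$$

Cycles are directed and simple, and may have length two. The *asymmetry* of the prices is

$$\kappa=\max_{\text{cycles }\sigma}\ \frac{\sum_{(u,v)\in\sigma}c_{vu}}{\sum_{(u,v)\in\sigma}c_{uv}}\ \ge 1 .$$

A *two-price system* has price $C_1$ on a set $E$ of cheap links and price $C_2\ge C_1$ on all other links. It satisfies $\kappa\le C_2/C_1$.

The *cost ratio* $\eta_F$ of a system is the infimum of the numbers $\eta$ with the following property. For every allocation $(\alpha,\beta)$, some linear exact-repair code over $F$ has file size at least $\Phi_k(\alpha,\beta)$, storage at most $\eta\alpha_v$ at each node $v$, and cost at most $\eta\,C_T(\beta)$. The exact code may choose its own helpers and downloads.

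**Theorem 1.**

*(a) For every system and every finite field $F$,*

$$\eta_F\le\min\{1+\kappa,\ O(\log n\log\log n)\}.$$

*(b) Let $\rho\in(0,1]$, $\varepsilon>0$ and $C_2\ge C_1$. There is a two-price system with $k=\lceil\rho n\rceil$ in which, for all finite fields $F$,*

$$\eta_F\ge(\rho/2-\varepsilon)\,C_2/C_1 .$$

*(c) Fix $\rho\in(0,1]$ and a prime $p$. For infinitely many $n$ there is an explicit set of cheap links such that, for $k=\lceil\rho n\rceil$, all $C_2\ge C_1$ and all finite fields $F$ of characteristic $p$,*

$$\eta_F\ge\big(\rho/2-o(1)\big)\min\Big\{\frac{C_2}{C_1},\ \frac{\log n}{4\log\log n}\Big\}.$$

*Parts (b) and (c) remain true if the exact code has unlimited storage.*

The upper bounds use codes with two layers. The first layer repeats symbols around cycles, as in [11], [13]. The second carries these symbols to all data collectors by network coding on a graph with cycles, as in [19].

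**Lemma 2.** *Give each cycle $\sigma$ a rational weight $x_\sigma\ge0$, and let $(a,b)$ be an allocation. For $T\subseteq V$ put*

$$x(T)=\sum_{\sigma\text{ meets }T}x_\sigma,\qquad e(T)=\sum_{v\in T}\min\Big\{a_v,\sum_{u\notin T}b_{uv}\Big\}.$$

*Over every finite field there is a linear exact-repair code with storage $a_v+\sum_{\sigma\ni v}x_\sigma$, downloads $b_{uv}+\sum_{\sigma\ni(u,v)}x_\sigma$, and file size*

$$M=\min_{|T|\ge k}\big(x(T)+e(T)\big).$$

For the lower bounds, note that (2) places all codewords in the kernel of a block matrix $I-A$. This is the usual minrank formulation [11]. The new step is to deform $I-A$ along a parameter $t$, so that a large kernel forces a determinant of small degree to have many zeros.

**Lemma 3.** *Let $F'$ be an extension of $F$, let $f\in F'[t]$ have degree $N\geq 1$, and let $t_0\in F'\cup\{\infty\}$. Label each node $v$ by a polynomial $g_v$ coprime to $f$. Suppose that each link $(u,v)$ in a set $E$ has a rational function $\varphi_{uv}=P_{uv}/Q_{uv}$ such that*

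- *$P_{uv}$ and $Q_{uv}$ have degree at most $\delta$, and $Q_{uv}$ is coprime to $f$;*
- *$Q_{uv}\,g_v\equiv P_{uv}\,g_u \pmod f$;*
- *$\varphi_{uv}(t_0)=0$.*

*Then every linear exact-repair code over $F$, for any $\alpha$, $k$ and $\ell$, satisfies*

$$M\le\frac{\delta}{N}\sum_{(u,v)\in E}\beta_{uv}+\sum_{(u,v)\notin E}\beta_{uv}.\tag{3}$$

If $E$ is the set of cheap links, (3) gives

$$C_T\ \ge\ \min\Big\{\frac N\delta C_1,\ C_2\Big\}\frac Mn .\tag{4}$$

It remains to find labelled networks whose cheap links have a large min-cut.

## IV. Scenario A: Bounded Asymmetry

**Theorem 2.** *For every system, allocation $(\alpha,\beta)$ and finite field, there is a linear exact-repair code with file size at least $\Phi_k(\alpha,\beta)$, storage at most $2\alpha_v$ at each node $v$, total download at most $2\sum\beta_{uv}$, and cost at most $(1+\kappa)C_T(\beta)$.*

The construction separates the repair traffic into a part that circulates and an acyclic remainder. The circulating part is replaced by symbols shared between two nodes. Such symbols must also travel in the reverse direction, which is where $\kappa$ enters.

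### A. Comparison between exact and functional repair when $\kappa=1$

Suppose that $c_{uv}=s_{uv}+y_u+z_v$ with $s_{uv}=s_{vu}$. This covers any number of helper price classes, prices given by distances, and sums of these. Every cycle then has the same price as its reverse, so $\kappa=1$. Hence each point of the functional tradeoff is matched by exact repair within a factor of two in storage, bandwidth and cost at once.

### B. Comparison between exact and functional repair when $\kappa$ is large

**Theorem 3.** *For every integer $N\ge2$ and every $\varepsilon\in(0,1)$ there are a node set $V$ and a link set $E$ with the following properties.*

*(i) Every linear exact-repair code, over every finite field, satisfies (3) with $\delta=3$.*

*(ii) Some allocation that uses only links of $E$ has $\alpha_v=1$ and $\sum_u\beta_{uv}\le1$ for all $v$, and $\Phi_k\ge k/2-\varepsilon n$ for all $k$.*

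Take $N\ge3C_2/C_1$ and let $E$ be the set of cheap links. Functional repair maintains a file of size at least $(\rho/2-\varepsilon)n$ at cost at most $C_1$. By (4), linear exact repair of this file costs at least $(\rho/2-\varepsilon)C_2$. This proves Theorem 1(b), so the linear dependence on $\kappa$ in Theorem 2 cannot be avoided.

## V. Scenario B: Arbitrary Asymmetry

When reverse links are very expensive, the exact code should stay within the given allocation.

**Theorem 4.** *For every $k$, allocation $(\alpha,\beta)$ and finite field, there is a linear exact-repair code with the same allocation and file size at least $\Phi_k(\alpha,\beta)/O(\log n\log\log n)$. The implied constant is absolute.*

This extends the bound of [11], [13] to limited downloads and to every $k$. Scaling this code up, and using Theorem 2, proves Theorem 1(a).

### A. Comparison between exact and functional repair on Chung's network

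Let $q$ be a power of $p$, and let $f\in\mathbb F_q[t]$ be irreducible of degree $N\ge2$. The nodes are the $n=q^N-1$ nonzero elements of the field $\mathbb F_q[t]/(f)$. The cheap helpers of $v$ are the $q$ nodes $(t-a)v$ with $a\in\mathbb F_q$. This graph was introduced by Chung [20] as an explicit expander. Put $\lambda=(N-1)/\sqrt q$.

**Theorem 5.** *On this network the following hold.*

*(i) Every linear exact-repair code of characteristic $p$ has $C_T\ge\min\{NC_1,C_2\}\,M/n$.*

*(ii) Let each node store $\alpha$ and download $\gamma/q$ from each cheap helper. Then $C_T=C_1\gamma$, and for every $k$ and every integer $J\ge1$,*

$$\Phi_k\ \ge\ \sum_{j=0}^{k-1}\min\Big\{\alpha,\Big(1-\frac jn\Big)\gamma\Big\}-\Big(\frac1J+\frac{\lambda\sqrt J}{2}\Big)\gamma n.\tag{5}$$

The sum in (5) is at least the bound of [1] for a complete network with $n-1$ helpers and repair bandwidth $\gamma$. Let $q$ be the least power of $p$ with $q\ge N^4$, and let $J=N$. Then $\lambda\le1/N$, and the error term is $o(\gamma n)$ as $N\to\infty$. For functional repair, the cheap links are thus asymptotically as good as a complete network.

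Now take $\alpha=\gamma$ and $k=\lceil\rho n\rceil$. The sum in (5) is at least $k\gamma/2$, so part (i) gives

$$\eta_F\ge(\rho/2-o(1))\min\{N,\ C_2/C_1\}.$$

Since $N\le\log n\le N\log(pN^4)$, we have $N\ge\log n/(4\log\log n+\log p)$. This proves Theorem 1(c).

### B. Comparison between linear storage capacity and the cut bound

The separation persists in the model of [11], where downloads along the arcs of a graph are free.

**Corollary 1.** *Let $N\ge3$. On the same nodes, take the arcs $u\to t(t-a)u$ for $a\in\mathbb F_q$. Every set of nodes meeting all cycles has at least $(1-2\lambda)n-1$ elements. Every linear code of characteristic $p$ in which each node stores one unit and is repaired from its in-neighbours has $M\le 2n/N$.*

With $q$ chosen as above, $\tau=(1-o(1))n$, while these codes store only $O(n\log\log n/\log n)$ units. By the duality in [12], vector linear index codes of characteristic $p$ on this graph have length $(1-o(1))n$, although its acyclic induced subgraphs have only $o(n)$ nodes.

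## VI. Numerical Results

The first example uses parameters close to those in [2]. Let $(n,k)=(15,5)$, with nine cheap nodes that send two units to each newcomer and six expensive nodes that send one. Let $\alpha_v=22$. Then $\Phi_5=22+20+18+16+14=90$.

In Lemma 2, give weight 2 to each 2-cycle of cheap nodes and weight 1 to every other 2-cycle. Put $b_{uv}=1$ from cheap to expensive nodes and $a_v=8$ at expensive nodes, with all other values zero. For five nodes of which $0,1,\dots,5$ are cheap, $x(T)+e(T)$ equals $100,100,96,93,91,90$. Larger sets give at least 90. Exact repair therefore loses nothing here.

Table I shows the opposite behaviour. It evaluates Theorem 5 in characteristic two, with $k=n$, $\alpha=\gamma$, $C_2/C_1=N$, $\lambda=2^{-7}$ and $J=64$. These values give $29N/64\le\eta_F\le N+1$.

**Table I. Bounds on the cost ratio for Chung's network.**

| $C_2/C_1$ | $q$ | $n+1$ | lower bound | upper bound |
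|---|---|---|---|---|
| 5 | $2^{18}$ | $2^{90}$ | 2.26 | 6 |
| 9 | $2^{20}$ | $2^{180}$ | 4.07 | 10 |
| 17 | $2^{22}$ | $2^{374}$ | 7.70 | 18 |
| 33 | $2^{24}$ | $2^{792}$ | 14.95 | 34 |

These networks are far larger than any real system. They show what a general guarantee can promise.

## VII. Conclusion

With helpers fixed in advance, the min-cut predicts the cost of linear exact repair within a factor of two whenever cycles cost the same in both directions. In general the factor is at most $\min\{1+\kappa,O(\log n\log\log n)\}$. When $k$ is proportional to $n$, the first term is tight up to a constant over all finite fields at once. The second is tight up to $O((\log\log n)^2)$ in each fixed characteristic. We do not know whether nonlinear codes can avoid the unbounded loss, or whether one family of systems forces a nearly logarithmic loss in all characteristics.

## VIII. Appendix

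Besides the max-flow theorem and Rado's theorem on independent representatives, we use three published results.

**(F1) Feedback sets** [14], [21]. There is an integer $G(n)=O(\log n\log\log n)$, $G(n)\ge1$, with the following property. In any digraph with at most $2n$ vertices and nonnegative arc capacities, some arc set meeting every cycle has capacity at most $G(n)$ times the largest total weight of a fractional packing of cycles.

**(F2) Character sums** [22]. If $f\in\mathbb F_q[t]$ is irreducible of degree $N\ge 2$ and $\psi$ is a nontrivial multiplicative character of $\mathbb F_q[t]/(f)$, then $|\sum_{a\in\mathbb F_q}\psi(t-a)|\le(N-1)\sqrt q$.

**(F3) Weyl sums** [23, Proposition 4.3, written in the monomial basis]. For $d\ge1$ and $\xi\in(0,1)$ there is an integer $R=R(d,\xi)$ with the following property. If

$$w_H(\theta)=\frac1H\sum_{a=1}^H e^{2\pi \mathrm i(\theta_1a+\dots+\theta_da^d)}$$

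has $|w_H(\theta)|>\xi$, then some integer $1\le r\le R$ satisfies $\|r\theta_i\|\le R/H^i$ for all $i$. Here $\|\cdot\|$ is the distance to the nearest integer.

### A. Proof of Lemma 1

Let $v_1,\dots,v_k$ fail in this order. Given the earlier newcomers, the $j$-th has entropy at most the $j$-th term of (1). This proves the upper bound.

For achievability, scale the allocation to integers and let $M=\Phi_k$. For $T\subseteq V$ define

$$\Psi(T)=\min\sum_{j=1}^m\min\Big\{\alpha_{v_j},\sum_{u\notin T\cup\{v_1,\dots,v_j\}}\beta_{uv_j}\Big\},$$

where the minimum is over sequences of $m\ge0$ distinct nodes outside $T$ with $|T|+m\ge k$. Then $\Psi$ is non-increasing, $\Psi(\emptyset)=M$, and $\Psi(T)=0$ for $|T|\ge k$. For $v\notin T$,

$$\Psi(T)\le\min\Big\{\alpha_v,\sum_{u\notin T}\beta_{uv}\Big\}+\Psi(T\cup\{v\}).\tag{6}$$

Let $r(T)$ be the rank of the linear forms stored on $T$. We maintain $r(T)\ge M-\Psi(T)$ for all $T$, which implies that any $k$ nodes determine the file. A generic initial encoding has $r(T)=\min\{M,\sum_{v\in T}\alpha_v\}$, and this suffices by (6).

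Suppose $v$ fails, and fix $T\not\ni v$. Let each $u$ send $\beta_{uv}$ generic combinations of its symbols. By Rado's theorem, these and the forms on $T$ have joint rank

$$\min_{T\subseteq T'\subseteq V\setminus\{v\}}\Big(r(T')+\sum_{u\notin T'}\beta_{uv}\Big).$$

By (6) and monotonicity, this is at least $M-\Psi(T\cup\{v\})$. So is $r(T)+\alpha_v$. If the newcomer stores $\alpha_v$ generic combinations of what it receives, the new value of $r(T\cup\{v\})$ is the smaller of these two quantities. The invariant is therefore preserved.

Each step requires at most $2^n$ minors, of degree at most $2M$ in the coefficients, to be nonzero. Any field with more than $2^{n+1}M$ elements suffices. ∎

### B. Proof of Lemma 2

Scale all data to integers. Attach a vector $s_\sigma$ of $x_\sigma$ symbols to each cycle. Node $v$ stores the list $s^v$ of all $s_\sigma$ with $v\in\sigma$, and a vector $y_v$ of $a_v$ symbols.

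To repair $v$, node $u$ sends every $s_\sigma$ with $(u,v)\in\sigma$, and a vector $m_{uv}=X_{uv}y_u+Y_{uv}s^u$ of $b_{uv}$ symbols. We require $y_v=\sum_uZ_{uv}m_{uv}$. Regard the entries of $X_{uv},Y_{uv},Z_{uv}$ as indeterminates.

These requirements have the form $y=Ly+L's$. The polynomial $\det(I-L)$ equals 1 at the origin, so it is nonzero. Wherever it does not vanish, $y=(I-L)^{-1}L's$ defines node contents that are repaired exactly. Let $s$ be the image of a file of $M$ symbols under a further matrix of indeterminates.

Fix a set $K$ of $k$ nodes, and build a flow network with the following arcs:

- from a source to each cycle $\sigma$, of capacity $x_\sigma$;
- from $\sigma$ to $v_{\rm out}$ for each $v\in\sigma$, of infinite capacity;
- from $v_{\rm in}$ to $v_{\rm out}$, of capacity $a_v$;
- from $u_{\rm out}$ to $v_{\rm in}$, of capacity $b_{uv}$;
- from $v_{\rm out}$ to a sink for each $v\in K$, of infinite capacity.

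Given a finite cut, let $T\supseteq K$ consist of the nodes $v$ with $v_{\rm out}$ on the sink side. The cut has capacity at least $x(T)+e(T)\ge M$. Hence there are $M$ simple paths from the source to the sink that together respect the capacities.

Give each path its own coordinate in every vector $s_\sigma$, $m_{uv}$, $y_v$ that it uses. Choose coefficients 0 and 1 so that the $j$-th file symbol is forwarded along the $j$-th path and nothing else is sent. Then $L$ is nilpotent and $K$ stores all $M$ file symbols.

Thus, for each $K$, some $M\times M$ minor of the map from the file to the contents of $K$ is a nonzero rational function. Over a large enough extension of $F$, all these minors and $\det(I-L)$ are nonzero at a common point. Writing extension symbols as vectors over $F$ gives the required code. ∎

### C. Proof of Lemma 3

Ranks do not change under field extension, so we work over $F'$. Let $A=(A_{vu})$, with zero diagonal blocks. The encoding is injective, so by (2) the kernel of $I-A$ has dimension at least $\ell M$. Obtain $A'$ by setting $A_{vu}=0$ for all $(u,v)\notin E$. The dimension $s$ of the kernel of $I-A'$ satisfies

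$$s\ge\ell M-\ell\sum_{(u,v)\notin E}\beta_{uv}.\tag{7}$$

Let $B(t)=I-(\varphi_{uv}A'_{vu})$ and $\Delta=\det B$. Since $B(t_0)=I$, the rational function $\Delta$ is nonzero.

*The degree of $\Delta$.* Write $A'=\sum_{j=1}^rx_jy_j^{\mathsf T}$, where each summand lies in one block and $r\le\ell\sum_E\beta_{uv}$. Let $\varphi_j=P_j/Q_j$ be the function of that block, and let $X,Y$ have columns $x_j,y_j$. Then

$$\Delta=\det\big(I-X\operatorname{diag}(\varphi_j)Y^{\mathsf T}\big)=\det\big(I_r-\operatorname{diag}(\varphi_j)Y^{\mathsf T}X\big).$$

Multiplying row $j$ by $Q_j$ shows that $\Delta\prod_jQ_j$ is a nonzero polynomial of degree at most $\delta r$.

*The zeros of $\Delta$.* Let $\mathcal O$ be the ring of rational functions with denominator coprime to $f$. The matrix $\Lambda=\operatorname{diag}(g_vI)$ is invertible over $\mathcal O$. Since $g_v^{-1}\varphi_{uv}g_u\equiv1$ modulo $f$ on every link of $E$,

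$$\Lambda^{-1}B\Lambda\equiv I-A'\pmod f .$$

Let $U$ be a constant invertible matrix whose first $s$ columns span the kernel of $I-A'$. The first $s$ columns of $\Lambda^{-1}B\Lambda U$ are divisible by $f$. Hence $f^s$ divides $\Delta$ in $\mathcal O$, and so it divides $\Delta\prod_jQ_j$ in $F'[t]$.

Therefore $Ns\le\delta r$. Together with (7), this gives (3). ∎

### D. The results of Scenario A

A *packing* for $(\alpha,\beta)$ assigns weights $y_\sigma\ge0$ to cycles so that

$$z_{uv}:=\sum_{\sigma\ni(u,v)}y_\sigma\le\beta_{uv},\qquad z_v:=\sum_{\sigma\ni v}y_\sigma\le\alpha_v .$$

Note that $z_v=\sum_uz_{uv}=\sum_uz_{vu}$. A packing of maximum total weight solves a linear program and can be taken rational.

**Proof of Theorem 2.** Take a maximum packing, and put $a_v=\alpha_v-z_v$ and $b_{uv}=\beta_{uv}-z_{uv}$. Call $(u,v)$ *open* if $b_{uv}>0$ and $a_v>0$. The open links contain no cycle, since such a cycle could be added to the packing.

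Apply Lemma 2 to $(a,b)$, with weight $z_{uv}+z_{vu}$ on the 2-cycle through $u$ and $v$ and weight zero on longer cycles. Node $v$ stores $\alpha_v+z_v\le2\alpha_v$. Link $(u,v)$ carries $\beta_{uv}+z_{vu}$, so the total download at most doubles. The added price is

$$\sum_{u\neq v}c_{uv}z_{vu}=\sum_\sigma y_\sigma\sum_{(u,v)\in\sigma}c_{vu}\le\kappa\sum_{u\neq v}c_{uv}z_{uv}\le\kappa\, n\,C_T(\beta).$$

It remains to bound the file size. Let $|T|\ge k$. Then $x(T)\ge\sum_{v\in T}z_v$. Order $T$ as $v_1,v_2,\dots$ so that open links inside $T$ point forward. We claim that, for $v=v_j$,

$$\min\Big\{\alpha_v,\sum_{u\notin\{v_1,\dots,v_j\}}\beta_{uv}\Big\}\le z_v+\min\Big\{a_v,\sum_{u\notin T}b_{uv}\Big\}.$$

If the minimum on the right is $a_v$, the right side equals $\alpha_v$. Otherwise $a_v>0$, so $b_{uv}=0$ for every later $u\in T$. The sum on the left is then at most $z_v+\sum_{u\notin T}b_{uv}$. This proves the claim, and summing over $j\le k$ gives $\Phi_k\le x(T)+e(T)$. ∎

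**Proof of Theorem 3.**

*Step 1: parameters.* Let $d=N-1$. Choose the following in order, with $K$, $J$ and $H$ integers:

- $K\ge8d/\varepsilon$, $\ \xi=\varepsilon/4$, $\ R=R(d,\xi)$ and $L=R(3RK)^d$;
- $J\ge8L/\varepsilon$, $\ \xi'=\varepsilon/(2J)$, $\ R'=R(d,\xi')$ and $D=(\max\{R',N\})!$;
- for each prime $p\mid D$, a power $q_p$ of $p$ with $(N-1)/\sqrt{q_p}\le\xi'$, and an irreducible $f_p\in\mathbb F_{q_p}[t]$ of degree $N$;
- $H\ge4\pi dR'D/\xi'$.

In particular $\xi'\le\xi$, $H\ge2D$ and $H\ge J$.

*Step 2: the network.* The nodes form the abelian group

$$V=\prod_{i=1}^d\mathbb Z/KH^i\mathbb Z\ \times\ \prod_{p\mid D}\big(\mathbb F_{q_p}[t]/(f_p)\big)^\times ,$$

which we write additively. We represent the first factor by the integer box $0\le x_i<KH^i$.

Let $m(a)=(a,a^2,\dots,a^d)$. Choose $a,b\in\{1,\dots,H\}$ and $a_p\in\mathbb F_{q_p}$ uniformly and independently. Let $\mu$ be the distribution of the step

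$$\Big(2m(D)+m(a)-m(b),\ \big((t-a_p)^{-1}\big)_{p\mid D}\Big).$$

The step is never the identity, because $t-a_p\not\equiv1\pmod{f_p}$.

Say that a step from $u$ *wraps* if its first component, added over the integers, leaves the box. Let $\beta_{uv}$ be the probability that the step from $u$ leads to $v$ and does not wrap. Let $E$ be the support of $\beta$, and let $\alpha_v=1$. Since $\beta_{uv}\le\mu(v-u)$, we have $\sum_u\beta_{uv}\le1$.

Coordinate $i$ of the step has absolute value at most $2H^i$. A step from a uniformly random node therefore wraps with probability at most $2d/K$, and

$$\sum_{u,v}\big(\mu(v-u)-\beta_{uv}\big)\le 2dn/K\le\varepsilon n/4.\tag{8}$$

*Step 3: proof of (i).* Let $F$ have characteristic $p$.

If $p\mid D$, label each node by its $p$-th component. Lemma 3 applies over an extension containing $\mathbb F_{q_p}$, with $f=f_p$, $\varphi=1/(t-a_p)$ and $t_0=\infty$.

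If $p\nmid D$, then $1,\dots,N$ and $D$ are invertible in $F$. Let $f=t^N$, and label a node with box coordinates $x$ by

$$g_x=\exp\Big(-\sum_{i=1}^dx_it^i/i\Big)\bmod t^N .$$

For all integer vectors we have $g_{x+x'}\equiv g_xg_{x'}$, and $g_{m(a)}\equiv1-at$. A link of $E$ comes from a step that does not wrap, so it multiplies the label by

$$\varphi=\frac{(1-Dt)^2(1-at)}{1-bt}.$$

This function vanishes at $t_0=1/D$, since its denominator has at most a simple zero there. Lemma 3 applies with $\delta=3$.

*Step 4: Fourier coefficients.* A character $\chi$ of $V$ is given by frequencies $\theta_i\in(KH^i)^{-1}\mathbb Z/\mathbb Z$ and multiplicative characters $\psi_p$. Let $\hat\mu(\chi)$ be its mean under $\mu$.

If some $\psi_p$ is nontrivial, (F2) gives $|\hat\mu(\chi)|\le\xi'$. Otherwise

$$\hat\mu(\chi)=e^{4\pi \mathrm i\,\theta\cdot m(D)}\,|w_H(\theta)|^2 .$$

We need two consequences.

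First, at most $L$ characters have $|\hat\mu|>\xi$. Such a character has all $\psi_p$ trivial, and by (F3) there is $r\le R$ with $\|r\theta_i\|\le R/H^i$ for all $i$. For given $r$, this confines $\theta_i$ to $r$ arcs of length $2R/(rH^i)$. These contain at most $2RK+r\le3RK$ admissible values.

Second, $|\operatorname{Im}\hat\mu(\chi)|\le\xi'$ for every $\chi$. Only the case where all $\psi_p$ are trivial and $|w_H(\theta)|>\xi'$ needs an argument. Then (F3) gives $r\le R'$ with $\|r\theta_i\|\le R'/H^i$. Since $r\mid D$, we get $\|D^i\theta_i\|\le R'(D/H)^i\le R'D/H$. Hence $|\operatorname{Im}\hat\mu(\chi)|\le4\pi dR'D/H\le\xi'$.

For $S,S'\subseteq V$ put $\hat S(\chi)=\sum_{u\in S}\chi(u)$ and

$$\mu(S,S')=\sum_{u\in S,\,v\in S'}\mu(v-u)=\frac1n\sum_\chi\hat\mu(\chi)\hat S(\chi)\overline{\hat S'(\chi)} .$$

The two consequences, with Parseval's identity and the Cauchy–Schwarz inequality, give

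$$\mu(S,S)\le\xi|S|+\frac{L|S|^2}{n},\qquad |\mu(S,S')-\mu(S',S)|\le2\xi'\sqrt{|S||S'|}.\tag{9}$$

*Step 5: proof of (ii).* Take distinct nodes $v_1,\dots,v_k$. Cut this sequence into at most $J$ consecutive blocks $S_1,S_2,\dots$ of size at most $\lceil n/J\rceil\le2n/J$. By (9),

$$\sum_i\mu(S_i,S_i)\le\xi n+2Ln/J\le\varepsilon n/2,$$

$$\sum_{i<j}\mu(S_i,S_j)\le\frac12\sum_{i\ne j}\mu(S_i,S_j)+\frac{\xi'}2\Big(\sum_i\sqrt{|S_i|}\Big)^2\le\frac k2+\frac{\varepsilon n}4 .$$

Hence $\sum_{i<j}\mu(v_j-v_i)\le k/2+3\varepsilon n/4$.

Since $\sum_u\beta_{uv}\le\alpha_v$, each inner minimum in (1) equals its second argument. Also $\sum_u\mu(v-u)=1$ for every $v$. Using (8), the sum in (1) is therefore at least

$$k-\sum_{i<j}\mu(v_j-v_i)-\frac{\varepsilon n}{4}\ \ge\ \frac k2-\varepsilon n .\qquad∎$$

### E. The results of Scenario B

**Proof of Theorem 4.** Let $y$ be a maximum packing, and let $|T|\ge k$. The weight $y(T)$ of the cycles meeting $T$ is at least the weight of any packing of cycles inside $T$. Otherwise, replacing the former cycles by the latter would give a heavier packing.

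Split each $v\in T$ into an arc of capacity $\alpha_v$, give each link inside $T$ capacity $\beta_{uv}$, and apply (F1). We obtain a set $Z\subseteq T$ of nodes and a set $Y$ of links that together meet every cycle inside $T$, with

$$\sum_{v\in Z}\alpha_v+\sum_{(u,v)\in Y}\beta_{uv}\le G(n)\,y(T).$$

Order $T$ with $Z$ first, so that every backward link inside $T\setminus Z$ belongs to $Y$. Use the first $k$ nodes in (1). The term of a node $v\in Z$ is at most $\alpha_v$. The term of a node $v\notin Z$ is at most

$$\min\Big\{\alpha_v,\sum_{u\notin T}\beta_{uv}\Big\}+\sum_{u:(u,v)\in Y}\beta_{uv}.$$

Thus $\Phi_k\le e(T)+G(n)y(T)$, where $e$ is computed from $(\alpha,\beta)$.

Apply Lemma 2 with $(a,b)=(\alpha/2,\beta/2)$ and $x=y/2$. The resulting code fits within $(\alpha,\beta)$ and has file size at least $\Phi_k/(2G(n))$. ∎

**Proof of Theorem 5.** For (i), label each node by a polynomial that represents it. Apply Lemma 3 over an extension containing $\mathbb F_q$, with $\varphi=1/(t-a)$, $t_0=\infty$ and $\delta=1$. Then use (4).

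For (ii), let $h_S(v)$ be the fraction of the cheap helpers of $v$ that lie in $S$. Averaging over cheap helpers is an operator with the multiplicative characters as an orthogonal eigenbasis. By (F2), its nontrivial eigenvalues have modulus at most $\lambda$. Therefore

$$\sum_v\Big(h_S(v)-\frac{|S|}n\Big)^2\le\lambda^2|S|\Big(1-\frac{|S|}n\Big)\le\frac{\lambda^2n}4.\tag{10}$$

Cut a sequence $v_1,\dots,v_k$ into at most $J$ consecutive blocks of size at most $\lceil n/J\rceil$. For a block $B$, let $S$ be the set of nodes that precede its last node in the sequence. If $v_j\in B$, then $S$ contains $v_1,\dots,v_{j-1}$ and $|S|\le j-1+n/J$. The fraction of the helpers of $v_j$ that precede it is thus at most

$$\frac{j-1}n+\frac1J+\Big|h_S(v_j)-\frac{|S|}n\Big| .$$

By (10), the last term sums to at most $\frac\lambda2\sqrt{n|B|}$ over $B$, and hence to at most $\frac\lambda2n\sqrt J$ over all blocks. The function $z\mapsto\min\{\alpha,z\}$ is nondecreasing and 1-Lipschitz, so substituting in (1) gives (5). ∎

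**Proof of Corollary 1.** Since $N\ge3$, the graph has no loops. Follow the proof of Lemma 3 with $\varphi=t(t-a)$ and $t_0=0$. Now $A'=A$, and $B(t)$ is a matrix of order at most $\ell n$ whose entries are polynomials of degree at most 2. Hence $N\ell M\le\deg\Delta\le2\ell n$.

The extra factor $t$ does not change the moduli of the eigenvalues, so (10) holds for in-neighbours in this graph. Consider an acyclic set of $m$ nodes in topological order, and let $S$ consist of its last $\lfloor m/2\rfloor$ nodes. Then $h_S$ vanishes on its first $\lfloor m/2\rfloor$ nodes. By (10), $|S|^3/n^2\le\lambda^2|S|$, and so $m\le2\lambda n+1$. The complement of a set meeting all cycles is acyclic, which proves the first assertion. ∎
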